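# A Sharp Higher-Order Dual Cheeger Inequality for Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipartite-like clusters of an undirected graph are detected by its largest Laplacian eigenvalues. Das, De and Sun (2025) point out that no such relationship is available for directed graphs, and in this work we establish one. We prove that the degrees of any digraph can be regularised so that the singular values $1-\gamma_k$ of its normalised adjacency matrix satisfy
$$\gamma_k/4\le\beta_k\le O\Big(\sqrt{\gamma_k\log(2k/\gamma_k)}\Big)$$
for all $k$ simultaneously. Here $\beta_k$ is the best flow ratio attained by $k$ directed bipartite-like clusters. The regulariser is the solution of a semidefinite program, and can be computed to any fixed accuracy in nearly-linear time. The upper bound is tight in both parameters. The factor $\sqrt{\log(1/\gamma_k)}$ does not occur for undirected graphs, and under the Small-Set Expansion Hypothesis no polynomial-time algorithm avoids it, even for one cluster.

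## 1 Introduction

Two disjoint vertex sets $A$ and $B$ of a digraph form a bipartite-like cluster if most edges leaving $A$ enter $B$, and most edges entering $B$ leave $A$. Such pairs describe, for instance, the origin and destination of a migration flow (Macgregor & Sun, 2021). For undirected graphs, the dual Cheeger inequalities of Trevisan (2012) and Liu (2015) give both algorithms that find these clusters and certificates that no more of them exist. Das, De and Sun (2025) use such a certificate to show that sparsification preserves the number of clusters, and they identify the lack of a directed version as the obstacle to doing the same for digraphs.

The obvious candidate is given by the singular values of $D_{\rm out}^{-1/2}A_{\vec G}D_{\rm in}^{-1/2}$, where $A_{\vec G}$ is the adjacency matrix. It fails because it ignores the requirement $A\cap B=\emptyset$. For example, a disjoint union of $k$ large complete digraphs has $k$ singular values equal to $1$, and contains no bipartite-like cluster.

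**Our Results.** We show that a suitable increase of the degrees removes the spurious singular values and keeps the relevant ones. Let $\vec G=(V,E,w)$ be a weighted digraph with $n$ vertices and $m$ edges, with loops allowed. A *pair* $(A,B)$ consists of disjoint sets $A,B\subseteq V$ with $\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)>0$, where the volumes are sums of out-degrees and in-degrees. Its *flow ratio* is
$$f(A,B)\triangleq1-\frac{2w(A,B)}{\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)},$$
where $w(A,B)$ is the weight of the edges from $A$ to $B$. We define
$$\beta_k\triangleq\min_{(A_1,B_1),\dots,(A_k,B_k)}\ \max_{1\le i\le k}f(A_i,B_i),$$
where the minimum is over $k$ pairs such that the $A_i$ are pairwise disjoint and the $B_i$ are pairwise disjoint. Thus a vertex may send in one cluster and receive in another; Theorem 4 treats the variant that forbids this.

For non-negative vertex weights $q=(q_{\rm out},q_{\rm in})$, let
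$$(M_q)_{u,v}\triangleq\frac{w(u,v)}{\sqrt{(\deg_{\rm out}(u)+q_{\rm out}(u))\,(\deg_{\rm in}(v)+q_{\rm in}(v))}},\qquad \gamma_k\triangleq1-\sigma_k(M_q).$$
The rows and columns are the vertices of positive out-degree and positive in-degree respectively, and $\sigma_k$ is the $k$-th largest singular value. We always take $k$ to be at most the smaller dimension of $M_q$, since no larger family has all flow ratios below $1$.

**Theorem 1** (Dual Cheeger inequality for directed graphs). *For every digraph there is a $q$, given by a semidefinite program of polynomial size, such that it holds for every $k$ that*
$$\frac{\gamma_k}{4}\le\beta_k\le C\sqrt{\gamma_k\log\frac{2k}{\gamma_k}}.\tag{1.1}$$
*Here $C$ is a universal constant, and the right-hand side is $0$ if $\gamma_k=0$.*

**Theorem 2** (Nearly-linear time algorithm). *Given $\varepsilon\in(0,1]$, one can compute in $\widetilde O(m/\varepsilon^5)$ time, with high probability, a $q$ for which (1.1) holds with left-hand side $(\gamma_k-\varepsilon)/4$. If $\beta_1\le\varepsilon$, one can also find a pair of flow ratio $O(\sqrt{\varepsilon\log(2/\varepsilon)})$ in this time.*

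Here $\widetilde O(\cdot)$ hides factors polylogarithmic in $n/\varepsilon$. In an undirected graph, a cluster of ratio $\varepsilon$ allows one to find a cluster of ratio $O(\sqrt\varepsilon)$. Our next result shows that the additional logarithm is inherent to digraphs.

**Theorem 3** (Optimality). *The upper bound in (1.1) is tight up to a constant factor in both $k$ and $\gamma_k$, whenever it is below $1$. Under the Small-Set Expansion Hypothesis, the flow ratio in Theorem 2 is optimal up to a constant factor among polynomial-time algorithms.*

Finally, the constant $\bar\rho_{\vec G}(k)$ of Das, De and Sun requires all $2k$ sets to be disjoint. Let $\bar\beta_k\triangleq1-\bar\rho_{\vec G}(k)$ be the corresponding variant of $\beta_k$. Their Lemma 8 passes from $\bar\beta_k$ to disjoint simple sets of the semi-double cover, which is the description of $\beta_k$ in Section 2. The two quantities agree for $k=1$, but they differ in general.

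**Theorem 4** (Result for vertex-disjoint clusters).

1. *It holds for every $\ell\ge2k$ that $\gamma_k/4\le\bar\beta_k\le O\big(\sqrt{\gamma_\ell\log(2\ell/\gamma_\ell)}+k/\ell\big)$.*
2. *For fixed $k$ and $\varepsilon\in(0,1]$, a randomised polynomial-time algorithm finds $k$ vertex-disjoint pairs of flow ratio $O(\sqrt{\varepsilon\log(2k/\varepsilon)})$ whenever $\bar\beta_k\le\varepsilon$.*
3. *If $k$ is part of the input, it is NP-hard to decide whether $\bar\beta_k=0$. Hence no polynomial-time computable quantity is related to $\bar\beta_k$ as in (1.1), unless $\mathrm P=\mathrm{NP}$.*

Three features of Theorem 1 deserve comment. Firstly, it applies to every digraph, with no Eulerian, connectivity or eigengap assumption. Secondly, it has no dependence on $n$; to our knowledge no such bound was known even for $k=1$. Thirdly, one real matrix serves all $k$, and the number of clusters equals the index of the singular value. A large enough gap between $\gamma_k$ and $\gamma_{k+1}$ therefore certifies the number of clusters.

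**Related Work.** The undirected dual Cheeger inequality is due to Trevisan (2012) and Bauer and Jost (2013), and its higher-order form to Liu (2015). Soma, Ye and Yoshida (2025) give an $O(\log n)$-approximation of the undirected bipartiteness ratio.

Two earlier works on digraphs are closest to ours. Macgregor and Sun (2021) introduce the flow ratio used here, and give a local algorithm with guarantee $O(\varepsilon^{1/3}\log^{1/2}n)$. They raise the question of closing the gap to the undirected case. Theorems 2 and 3 determine the size of this gap for polynomial-time algorithms, although our algorithm is not local. Ruotolo and Vadhan (2025) prove higher-order Cheeger inequalities for the unregularised singular values of Eulerian digraphs, in which the two sets of a pair may overlap or coincide. They also define $\beta_1$, as the directed bipartiteness ratio, and show that their expansion measure can vanish while both $\beta_1$ and the conductance are positive. The Hermitian methods of Cucuringu et al. (2020) and Laenen and Sun (2020) concern different objectives.

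Rohe, Qin and Yu (2016) use $M_q$ with a constant $q$ to co-cluster random digraphs. Choosing a matrix by semidefinite programming to obtain a Cheeger inequality is the approach of reweighted eigenvalues, which Lau, Tung and Wang (2023) apply to directed conductance. Our proof uses the sharp undirected higher-order Cheeger inequality of Li (2026) as a black box, and other borrowed techniques are credited where they appear. The main new ingredients are a single regulariser that works for all clusters at once, and an argument that makes the losses $\log k$ and $\log(1/\gamma_k)$ add instead of multiply.

## 2 Preliminaries

This section fixes the notation and states the undirected result that we use. All logarithms are natural.

**Matrix Representation of Graphs.** The *semi-double cover* $H$ of $\vec G$ (Andersen, 2010; Macgregor & Sun, 2021) has two copies $v_1,v_2$ of each $v\in V$. For each directed edge $(u,v)$ it has an undirected edge $\{u_1,v_2\}$ of weight $w(u,v)$. We delete the isolated vertices of $H$, and call $v_1$ and $v_2$ *twins* if both remain. Let $N\triangleq|V_H|$, let $d(x)$ be the degree of $x\in V_H$, and let $D\triangleq\mathrm{diag}(d)$. We view $q$ as a function on $V_H$, with $q(v_1)=q_{\rm out}(v)$ and $q(v_2)=q_{\rm in}(v)$.

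For $g:V_H\to\mathbb R^r$ and $p:V_H\to\mathbb R_{\ge0}$, let
$$\mathcal E(g)\triangleq\sum_{\{x,y\}\in E_H}w(x,y)\|g(x)-g(y)\|^2,\qquad\|g\|_p^2\triangleq\sum_xp(x)\|g(x)\|^2.$$
Both $\sqrt{\mathcal E(\cdot)}$ and $\|\cdot\|_p$ are seminorms, and $\mathcal E(g)\le2\|g\|_d^2$. The adjacency matrix of $H$, normalised on both sides by $(d+q)^{-1/2}$, has $M_q$ and $M_q^\intercal$ as its only non-zero blocks. Its $k$-th largest eigenvalue is therefore $\sigma_k(M_q)$, and the Courant–Fischer theorem gives
$$\gamma_k=\min_{\substack{W\subseteq\mathbb R^{V_H}\\ \dim W=k}}\ \max_{h\in W\setminus\{0\}}\frac{\mathcal E(h)+\|h\|_q^2}{\|h\|_d^2+\|h\|_q^2}.\tag{2.1}$$

**Graph expansion and Cheeger inequality.** For $S\subseteq V_H$ we write $p(S)\triangleq\sum_{x\in S}p(x)$, $\mathrm{vol}(S)\triangleq d(S)$ and $\partial(S)\triangleq w(S,V_H\setminus S)$. The conductance of a non-empty set is $\phi(S)\triangleq\partial(S)/\mathrm{vol}(S)$.

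A set is *simple* if it contains no two twins. A pair $(A,B)$ gives the non-empty simple set
$$S=(\{v_1:v\in A\}\cup\{v_2:v\in B\})\cap V_H,$$
and every non-empty simple set arises in this way. Since $\partial(S)=\mathrm{vol}(S)-2w(A,B)$, we have $f(A,B)=\phi(S)$. Hence $\beta_k$ is the minimum of $\max_i\phi(C_i)$ over $k$ disjoint non-empty simple sets $C_i$. For $\bar\beta_k$ we require in addition that $\bigcup_iC_i$ is simple.

For $h\in\mathbb R^{V_H}$, the level sets $S_t=\{x:h(x)^2>t\}$ satisfy
$$\int_0^\infty p(S_t)\,dt=\|h\|_p^2,\qquad\int_0^\infty\partial(S_t)\,dt=\sum_{\{x,y\}\in E_H}w(x,y)\,|h(x)^2-h(y)^2|\le\sqrt{2\mathcal E(h)}\,\|h\|_d,\tag{2.2}$$
where the last step is the Cauchy–Schwarz inequality.

**Lemma 5** (Higher-order Cheeger Inequality). *Let $\lambda_1\le\lambda_2\le\cdots$ be the normalised Laplacian eigenvalues of a weighted undirected graph with positive degrees, with loops allowed.*

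1. (Li, 2026, Theorem 1.1) *There are $k$ disjoint non-empty sets of conductance $O(\sqrt{\lambda_k\log 2k})$.*
2. (Louis et al., 2012; Lee et al., 2014) *For a universal integer $c_0$, a randomised polynomial-time algorithm finds $k$ disjoint non-empty sets of conductance $O(\sqrt{\lambda_{c_0k}\log 2k})$.*

The first statement comes from a recent preprint, and is needed only for the sharp dependence on $k$. With the bound $O(k^2\sqrt{\lambda_k})$ of Lee et al. (2014) in its place, our proof gives $\beta_k=O\big(k^2\sqrt{\gamma_k}+\sqrt{\gamma_k\log(2/\gamma_k)}\big)$.

## 3 Proof of Theorem 1

In this section we construct the regulariser and prove both sides of (1.1).

**Definition 6** (regulariser). A map $g:V_H\to\mathbb R^r$ is *simple* if $\langle g(v_1),g(v_2)\rangle=0$ for all twins. A *labelling* is a simple map $F$ whose values are unit vectors, and its *potential* is
$$q_F(x)\triangleq\frac14\sum_yw(x,y)\,\|F(x)-F(y)\|^2\in[0,d(x)].$$
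We call $q_F$ an *$\varepsilon$-regulariser* if
$$\|g\|_{q_F}^2\le2\mathcal E(g)+\varepsilon\|g\|_d^2\quad\text{for every simple map }g\text{ of any dimension}.\tag{3.1}$$
A *regulariser* is a $0$-regulariser.

Labellings are the vector solutions of the multicut problem whose terminal pairs are the twins (cf. Steurer & Vishnoi, 2009). Condition (3.1) asks for one labelling that is nearly constant on *every* simple set of low conductance.

**Theorem 7** (Formal Statement of Theorem 1). *The following hold for every digraph.*

1. *A regulariser exists. An $\varepsilon$-regulariser can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*
2. *If $q$ is an $\varepsilon$-regulariser, then $\gamma_k\le4\beta_k+\varepsilon$ for every $k$.*
3. *If $q$ is the potential of any labelling, then $\beta_k=O\big(\sqrt{\gamma_k\log(2k/\gamma_k)}\big)$ for every $k$.*

The proof has three steps. We first construct the regulariser. We then find $k$ disjoint sets of low conductance and low potential. Finally, we use the labelling to extract a simple subset from each of them.

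**Constructing the regulariser.** We start by finding a good labelling for one given map, which need not be simple.

**Lemma 8.** *Given $g:V_H\to\mathbb R^r$ with $r\ge2$, one can compute in $O(mr)$ time a labelling $F:V_H\to\mathbb R^r$ and numbers $\zeta_v$, one for each pair of twins, such that $|\zeta_v|\le12\sqrt{d(v_1)d(v_2)}$ and*
$$\|g\|_{q_F}^2\le2\mathcal E(g)+\sum_v\zeta_v\langle g(v_1),g(v_2)\rangle.$$

*Proof.* Let $Z\triangleq\sum_v\sqrt{d(v_1)d(v_2)}\,|\langle g(v_1),g(v_2)\rangle|$. For each two twins with non-zero inner product, name them $x,x'$ so that $d(x)\|g(x)\|^2\le d(x')\|g(x')\|^2$, and replace $g(x)$ by its component orthogonal to $g(x')$. The resulting map $g'$ is simple, and
$$d(x)\|g(x)-g'(x)\|^2=d(x)\frac{\langle g(x),g(x')\rangle^2}{\|g(x')\|^2}\le d(x)\frac{\|g(x)\|}{\|g(x')\|}|\langle g(x),g(x')\rangle|\le\sqrt{d(x)d(x')}\,|\langle g(x),g(x')\rangle|.$$
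Hence $\|g-g'\|_d^2\le Z$.

Write $g'(x)=a_xF(x)$ with $a_x\ge0$ and $\|F(x)\|=1$. Where $a_x=0$ we choose $F(x)$ orthogonal to the label of the twin of $x$, so that $F$ is a labelling. Since $\|F(x)-F(y)\|^2\le4$, we have
$$\|g'(x)-g'(y)\|^2=(a_x-a_y)^2+a_xa_y\|F(x)-F(y)\|^2\ge\frac{a_x^2+a_y^2}4\|F(x)-F(y)\|^2.$$
Summing over the edges gives $\|g'\|_{q_F}^2\le\mathcal E(g')$. As $q_F\le d$ and $\mathcal E(g-g')\le2Z$, it follows that
$$\|g\|_{q_F}\le\sqrt{\mathcal E(g')}+\sqrt Z\le\sqrt{\mathcal E(g)}+(1+\sqrt2)\sqrt Z.$$
Therefore $\|g\|_{q_F}^2\le2\mathcal E(g)+12Z$. We take $\zeta_v=\pm12\sqrt{d(v_1)d(v_2)}$, with the sign of $\langle g(v_1),g(v_2)\rangle$. ∎

*Proof of Theorem 7(1).* Let $\mathcal K$ be the set of all $(K,\zeta)$ in which $K$ is positive semidefinite, $K_{x,x}=1$ for all $x$, and $K_{v_1,v_2}=0$ and $|\zeta_v|\le12\sqrt{d(v_1)d(v_2)}$ for all twins. This set is compact and convex. The matrices $K$ are exactly the Gram matrices of labellings $F$, and $q_F$ is an affine function of $K$. Hence the symmetric matrix $P=P(K,\zeta)$ defined by
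$$(D^{1/2}h)^\intercal P\,(D^{1/2}h)=2\mathcal E(h)+\sum_v\zeta_vh(v_1)h(v_2)-\|h\|_{q_F}^2\qquad(h\in\mathbb R^{V_H})\tag{3.2}$$
is affine in $(K,\zeta)$.

Every $X\succeq0$ can be written as $X_{x,y}=\sqrt{d(x)d(y)}\,\langle g(x),g(y)\rangle$ for some map $g$. Summing (3.2) over the coordinates of $g$ gives
$$\mathrm{tr}(XP)=2\mathcal E(g)+\sum_v\zeta_v\langle g(v_1),g(v_2)\rangle-\|g\|_{q_F}^2.\tag{3.3}$$
By Lemma 8, this is non-negative for some $(K,\zeta)\in\mathcal K$. The minimax theorem then yields
$$\max_{(K,\zeta)\in\mathcal K}\lambda_{\min}(P(K,\zeta))=\min_{X\succeq0,\ \mathrm{tr}X=1}\ \max_{(K,\zeta)\in\mathcal K}\mathrm{tr}(XP(K,\zeta))\ge0.$$
For a simple map $g$, the middle term of (3.3) vanishes. Thus $P\succeq-\varepsilon I$ implies (3.1), and any maximiser gives a regulariser. The maximisation is a semidefinite program over a bounded set which, in its free coordinates, contains a ball around $(I,0)$. The ellipsoid method solves it to additive error $\varepsilon$ in the stated time. ∎

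*Proof of Theorem 7(2).* Let $C_1,\dots,C_k$ be simple sets attaining $\beta_k$. Their indicator functions are simple maps, so (3.1) gives $q(C_i)\le(2\beta_k+\varepsilon)\mathrm{vol}(C_i)$. For $h=\sum_ia_i\mathbf 1_{C_i}$ we therefore have $\|h\|_q^2\le(2\beta_k+\varepsilon)\|h\|_d^2$. We also have $\mathcal E(h)\le2\sum_ia_i^2\partial(C_i)\le2\beta_k\|h\|_d^2$. The claim follows from (2.1). ∎

**Finding sets of low potential.** The next lemma extends Lemma 5 to graphs with a potential. Its point is that the potential is not multiplied by any function of $k$. We achieve this by first deleting a set chosen by a minimum cut, a step related to the cut improvement arguments of Lau (2026) and Li (2026).

**Lemma 9.** *Let $q:V_H\to\mathbb R_{\ge0}$ and $\lambda>0$, and let $W\subseteq\mathbb R^{V_H}$ be a subspace on which $\mathcal E(h)+\|h\|_q^2\le\lambda\|h\|_d^2$. If $\dim W\ge k$, then there are disjoint non-empty sets $S_1,\dots,S_k$ with*
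$$\phi(S_i)=O\big(\sqrt{\lambda\log2k}\big)\qquad\text{and}\qquad q(S_i)=O(\lambda)\cdot\mathrm{vol}(S_i).$$
*If $\dim W\ge c_0k$, such sets can be found in randomised polynomial time.*

*Proof.* Set $\Lambda\triangleq\sqrt{\lambda\log2k}$ and $p\triangleq(\Lambda/\lambda)\,q$. Let $R\subseteq V_H$, possibly empty, minimise
$$\partial(R)+6\Lambda\,\mathrm{vol}(R)-p(R),$$
and let $U\triangleq V_H\setminus R$. Comparing $R$ with $R\setminus T$ and with $R\cup S$ gives
$$6\Lambda\,\mathrm{vol}(T)\le w(T,R\setminus T)+p(T)\qquad\text{for all }T\subseteq R,\tag{3.4}$$
$$w(S,R)+p(S)\le w(S,U\setminus S)+6\Lambda\,\mathrm{vol}(S)\qquad\text{for all }S\subseteq U.\tag{3.5}$$

Fix $h\in W$, apply (3.4) to $T=R\cap\{x:h(x)^2>t\}$, and integrate over $t$. By (2.2) and $\sqrt{2\lambda}\le2\Lambda$,
$$6\Lambda\sum_{x\in R}d(x)h(x)^2\le\sqrt{2\mathcal E(h)}\,\|h\|_d+\|h\|_p^2\le3\Lambda\|h\|_d^2.$$
So every $h\in W$ has at least half of its squared norm on $U$. In particular, restriction to $U$ is injective on $W$.

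Let $H_U$ be the subgraph induced by $U$, with loops added to restore the degrees $d$. The restriction of $h$ has energy at most $\mathcal E(h)$ in $H_U$. Hence the normalised Laplacian of $H_U$ has at least $\dim W$ eigenvalues that are at most $2\lambda$. Lemma 5(1) gives disjoint non-empty sets $S_1,\dots,S_k\subseteq U$ with $w(S_i,U\setminus S_i)=O(\Lambda)\,\mathrm{vol}(S_i)$. By (3.5),
$$\partial(S_i)+\frac\Lambda\lambda\,q(S_i)\le2w(S_i,U\setminus S_i)+6\Lambda\,\mathrm{vol}(S_i)=O(\Lambda)\,\mathrm{vol}(S_i),$$
which proves both bounds. For the last statement, we compute $R$ by one minimum $s$–$t$ cut and use Lemma 5(2). ∎

**Rounding to simple sets.** We use Gaussian thresholding, as in the orthogonal separators of Chlamtáč, Makarychev and Makarychev (2006) and the small-set rounding of Raghavendra, Steurer and Tetali (2010). We then delete the remaining twins, as Macgregor and Sun (2021) do.

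**Lemma 10.** *Let $F:V_H\to\mathbb R^r$ be a labelling and $\kappa\in(0,1]$. Every non-empty set $S$ with $q_F(S)\le\kappa\,\mathrm{vol}(S)$ has a non-empty simple subset of conductance*
$$O\big(\phi(S)+\sqrt{\kappa\log(8/\kappa)}\big).$$
*Such a subset can be found in $O(m+Nr)$ time with probability at least $1/2$.*

*Proof.* Let $\delta\triangleq\kappa/8$, and let $t$ be the value that a standard normal variable exceeds with probability $\delta$. For a standard Gaussian vector $z\in\mathbb R^r$, let
$$T\triangleq\{x\in S:\langle z,F(x)\rangle>t\}.$$
Let $T'$ be the simple set obtained from $T$ by deleting every vertex whose twin is also in $T$.

We have $\mathbf E[\mathrm{vol}(T)]=\delta\,\mathrm{vol}(S)$. Twins have orthogonal labels, and so they pass the threshold independently. This gives $\mathbf E[\mathrm{vol}(T\setminus T')]\le\delta^2\,\mathrm{vol}(S)$.

An edge leaving $S$ is cut by $T$ with probability $\delta$. An edge $\{x,y\}\subseteq S$ is cut with probability at most $3t\delta\|F(x)-F(y)\|$, by Lemma 15. The Cauchy–Schwarz inequality gives
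$$\sum_{\{x,y\}\subseteq S}w(x,y)\|F(x)-F(y)\|\le\sqrt{\tfrac12\mathrm{vol}(S)\cdot2q_F(S)}\le\sqrt\kappa\,\mathrm{vol}(S).$$
Hence $Y\triangleq\partial(T)+\mathrm{vol}(T\setminus T')$ satisfies
$$\mathbf E[Y]\le\alpha\,\delta\,\mathrm{vol}(S),\qquad\text{where }\alpha\triangleq\phi(S)+3t\sqrt\kappa+\delta.$$

The algorithm picks $x\in S$ with probability $d(x)/\mathrm{vol}(S)$, and samples $z$ conditioned on $x\in T$. This law has density $\mathrm{vol}(T)/(\delta\,\mathrm{vol}(S))$ with respect to the Gaussian law. Under it, $Y/\mathrm{vol}(T)$ therefore has expectation at most $\alpha$, and $Y\le2\alpha\,\mathrm{vol}(T)$ with probability at least $1/2$.

If $\alpha\le1/4$, this event implies $\mathrm{vol}(T')\ge\mathrm{vol}(T)/2>0$. Since $\partial(T')\le Y$, we get $\phi(T')\le4\alpha$. If $\alpha>1/4$, any single vertex of $S$ has conductance at most $4\alpha$. The lemma follows from $t\le\sqrt{2\log(1/\delta)}$. ∎

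*Proof of Theorem 7(3).* Take any $\lambda\in(0,2]$ with $\lambda\ge2\gamma_k$. By (2.1) and $q\le d$, there is a $k$-dimensional subspace satisfying the hypothesis of Lemma 9. We apply Lemma 10 to each resulting set $S_i$, with $\kappa=\min\{1,C'\lambda\}$ for a large enough constant $C'$. This gives $k$ disjoint non-empty simple sets of conductance
$$O\Big(\sqrt{\lambda\log2k}+\sqrt{\lambda\log(4/\lambda)}\Big)=O\Big(\sqrt{\lambda\log(4k/\lambda)}\Big).$$
We set $\lambda=2\gamma_k$ if $\gamma_k>0$, and let $\lambda\to0$ otherwise. ∎

We remark that the values $\gamma_k$ hardly depend on the choice of regulariser. Let $q_F$ and $q'$ be regularisers. For every $h\in\mathbb R^{V_H}$, the map $hF$ is simple and satisfies $\mathcal E(hF)\le\mathcal E(h)+2\|h\|_{q_F}^2$. So (3.1) gives $\|h\|_{q'}^2\le2\mathcal E(h)+4\|h\|_{q_F}^2$. By (2.1) and symmetry, the two sequences $(\gamma_k)$ agree up to a factor of $8$.

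## 4 Proof of Theorem 2

In this section we replace the minimax theorem by matrix multiplicative weights. We follow the framework of Arora and Kale (2016), with Lemma 8 as the oracle.

**Algorithm.** Set $\eta\triangleq\varepsilon/30$ and $T\triangleq\lceil900\log N/\varepsilon^2\rceil$. Round $t=1,\dots,T$ produces a matrix $P_t$ of the form (3.2) as follows.

1. Let $B_t$ be the Taylor polynomial of degree $\Theta(\log N/\varepsilon)$ of $\exp\big(-\frac\eta{20}\sum_{s<t}P_s\big)$, and let $b_x$ denote its columns. This matrix is not formed explicitly.
2. Draw a Johnson–Lindenstrauss matrix $\Pi$ with $r=\Theta(\log(N/\varepsilon)/\varepsilon^2)$ rows, and compute $g_t(x)\triangleq\Pi b_x/\sqrt{d(x)}$ for all $x$.
3. Apply Lemma 8 to $g_t$, and let $P_t$ be the matrix of the resulting labelling $F_t$ and numbers $\zeta_t$.

The output is the labelling $F\triangleq T^{-1/2}(F_1,\dots,F_T)$, together with $q=q_F$.

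**Analysis.** Let $|P_t|$ be the entrywise absolute value of $P_t$. It is dominated by the sum of $2I$, twice the normalised adjacency matrix of $H$, and a matrix with entries at most $6$ supported on the twins. Hence
$$\|P_t\|\le\big\||P_t|\big\|\le2+2+6=10.$$

Let $X_t$ be $\exp\big(-\frac\eta{10}\sum_{s<t}P_s\big)$ divided by its trace. The exponent in Step 1 has norm $O(\log N/\varepsilon)$. So, for a large enough constant in the degree, $B_t^2/\mathrm{tr}(B_t^2)$ is within $\varepsilon/60$ of $X_t$ in trace norm. With high probability it holds in every round, and for all $x,y$, that
$$|\langle\Pi b_x,\Pi b_y\rangle-\langle b_x,b_y\rangle|\le\frac\varepsilon{60}\|b_x\|\|b_y\|.$$
Lemma 8 and (3.3) give $\sum_{x,y}(P_t)_{x,y}\langle\Pi b_x,\Pi b_y\rangle\ge0$. Therefore
$$\mathrm{tr}(B_t^2P_t)\ge-\frac\varepsilon{60}\sum_{x,y}|P_t|_{x,y}\|b_x\|\|b_y\|\ge-\frac\varepsilon6\,\mathrm{tr}(B_t^2),$$
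and so $\mathrm{tr}(X_tP_t)\ge-\varepsilon/3$. Applying Lemma 17 to the matrices $P_t/10$ yields
$$\lambda_{\min}\Big(\frac1T\sum_tP_t\Big)\ge-\frac\varepsilon3-10\eta-\frac{10\log N}{\eta T}\ge-\varepsilon.$$
The Gram matrix of $F$ is the average of the Gram matrices of the $F_t$, and $P(K,\zeta)$ is affine. Hence $q$ is an $\varepsilon$-regulariser, and Theorem 7 gives the first claim.

The matrix $\sum_{s<t}P_s$ has $O(m)$ non-zero entries, and each round uses $O(r\log N/\varepsilon)$ products of it with a vector. The total time is $\widetilde O(m/\varepsilon^5)$.

**Finding one cluster.** If $\beta_1\le\varepsilon$, then $\gamma_1\le5\varepsilon$. In $\widetilde O(m/\varepsilon)$ time the power method finds a vector $h$ whose quotient in (2.1) is at most $6\varepsilon$, so that $\mathcal E(h)+\|h\|_q^2\le12\varepsilon\|h\|_d^2$. By (2.2), some non-empty level set $S$ of $h^2$ satisfies
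$$\partial(S)+q(S)/\sqrt\varepsilon\le\big(\sqrt{24\varepsilon}+12\sqrt\varepsilon\big)\mathrm{vol}(S)\le17\sqrt\varepsilon\,\mathrm{vol}(S),$$
and one sweep finds it. We run Lemma 10 on $S$ with $\kappa=\min\{1,17\varepsilon\}$, repeat $O(\log n)$ times, and keep the best output. This proves Theorem 2. ∎

## 5 Proof of Theorem 3

In this section we show that the constraint $A\cap B=\emptyset$ can be used to force a cluster to be small. The Small-Set Expansion Hypothesis (Raghavendra & Steurer, 2010) states that for every $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish: some set holding a $\delta$ fraction of a graph's volume has conductance at most $\eta$, or all such sets have conductance at least $1-\eta$. A problem is *SSE-hard* if this one reduces to it for some $\eta$ and all $\delta$.

**Theorem 11** (Formal Statement of Theorem 3).

1. *For every $k\ge1$ and $\varepsilon\in(0,1]$ there is an Eulerian digraph in which $\gamma_k\le54\varepsilon$ for every regulariser, and $\beta_k=\Omega\big(\min\{1,\sqrt{\varepsilon\log(2k/\varepsilon)}\}\big)$.*
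2. *There is a constant $c>0$ such that, for every small enough constant $\varepsilon>0$, the following task is SSE-hard under Turing reductions: given a digraph with $\beta_1\le\varepsilon$, find a pair of flow ratio at most $c\sqrt{\varepsilon\log(1/\varepsilon)}$.*

**Constructing $\vec G_\pi$.** We represent an undirected graph on $U$ by a symmetric probability distribution $\pi$ on $U\times U$ with positive marginal $\mu$. We write $\bar S\triangleq U\setminus S$ and $\phi_\pi(S)\triangleq\pi(S\times\bar S)/\mu(S)$. We call $\pi$ *lazy* if $\pi(a,a)\ge\mu(a)/2$ for all $a$. The digraph $\vec G_\pi$ has vertex set $U\times U$ and weights
$$w\big((a,b),(b',a')\big)\triangleq\pi(a,a')\,\mu(b)\,\mu(b').$$
The vertex $(a,b)$ has in-degree and out-degree $\mu(a)\mu(b)$, and the total weight is $1$.

**Lemma 12.** *Let $\pi$ be lazy.*

1. *For every non-empty $S\subsetneq U$ we have $f(S\times\bar S,\bar S\times S)\le\mu(S)+\phi_\pi(S)$.*
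2. *From a pair with $f(A,B)\le\eta\le1/8$, one can compute a non-empty $S\subseteq U$ with $\phi_\pi(S)\le24\eta$ and $\mu(S)\le\min\{8\eta,\,2\,\mathrm{vol}_{\rm out}(A)\}$.*

*Proof.* In the first statement both volumes equal $\mu(S)\mu(\bar S)$, and the weight from the first set to the second is $\pi(S\times S)\mu(\bar S)^2$. So the flow ratio is $1-(1-\mu(S))(1-\phi_\pi(S))$.

For the second statement, let $s(a)\triangleq\mu\{b:(a,b)\in A\}$ and $s'(a')\triangleq\mu\{b':(b',a')\in B\}$. Then
$$\nu\triangleq\mathrm{vol}_{\rm out}(A)+\mathrm{vol}_{\rm in}(B)=\mathbf E_\mu[s]+\mathbf E_\mu[s'],$$
$$\Delta\triangleq\nu-2w(A,B)=\mathbf E_{(a,a')\sim\pi}\big[s(a)(1-s'(a'))+s'(a')(1-s(a))\big]\le\eta\nu.$$
Let $S\triangleq\{s>1/2\}$ and $T\triangleq\{s'>1/2\}$. The integrand is at least $\min\{s(a),1-s(a)\}$, and at least $\min\{s'(a'),1-s'(a')\}$. It is also at least $1/2$ when $\mathbf 1_S(a)\ne\mathbf 1_T(a')$. Hence
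$$\mathbf E_\mu|s-\mathbf 1_S|\le\Delta,\qquad\mathbf E_\mu|s'-\mathbf 1_T|\le\Delta,\qquad\mathbf P_\pi[\mathbf 1_S(a)\ne\mathbf 1_T(a')]\le2\Delta.\tag{5.1}$$
These give $\mu(S)+\mu(T)\ge\nu-2\Delta$ and $|\mu(S)-\mu(T)|\le2\Delta$. So both measures are at least $\nu/2-2\Delta\ge\nu/4$.

Laziness and (5.1) give $\mu(S\triangle T)\le4\Delta$. Therefore
$$\pi(S\times\bar S)\le\pi(S\times\bar T)+\mu(T\setminus S)\le6\Delta\le24\eta\,\mu(S).$$
Since $A\cap B=\emptyset$, every element of $S\times T$ is missing from $A$ or from $B$. This implies
$$\mu(S)\mu(T)\le\mathbf E_\mu[\mathbf 1_S(1-s)]+\mathbf E_\mu[\mathbf 1_T(1-s')]\le2\Delta,$$
and so $\mu(S)\le8\eta$. Finally, $\mu(S)\le2\mathbf E_\mu[s]=2\,\mathrm{vol}_{\rm out}(A)$. ∎

**Proof of Theorem 11(1).** Let $X$ be a standard Gaussian vector in $\mathbb R^r$. Let $X'$ equal $X$ with probability $1/2$, and be a $(1-\varepsilon)$-correlated copy of $X$ otherwise. As $r\to\infty$, the expected squared distance between $X/\|X\|$ and $X'/\|X'\|$ tends to $\varepsilon$. Fix $r\ge\max\{2k,2/\varepsilon\}$ for which it is below $2\varepsilon$.

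Let $U$ be a finite net of the unit sphere, and let $\pi$ be the law of the net points $(a,a')$ nearest to these two directions. Then $\pi$ is lazy, and for a fine enough net
$$\mathbf E_\pi\|a-a'\|^2\le2\varepsilon,\qquad\frac1{2r}I\preceq\mathbf E_\mu[aa^\intercal]\preceq\frac2rI.$$
We show that $\vec G_\pi$ has the required properties.

Let $q$ be any regulariser. Define $g((a,b)_1)\triangleq a$ and $g((a,b)_2)\triangleq b$, so that $\mathcal E(g)\le2\varepsilon$. Replacing each $g((a,b)_2)$ by $b-\langle a,b\rangle a$ gives a simple map $g'$ with
$$\|g-g'\|_d^2=\mathbf E_{\mu\times\mu}\langle a,b\rangle^2\le2/r\le\varepsilon.$$
Hence $\mathcal E(g')\le8\varepsilon$, and (3.1) gives $\|g\|_q\le\sqrt{2\mathcal E(g')}+\sqrt\varepsilon\le5\sqrt\varepsilon$.

For $u\in\mathbb R^r$, let $h_u(x)\triangleq\langle u,g(x)\rangle$. The positive semidefinite form $u\mapsto\mathcal E(h_u)+\|h_u\|_q^2$ has trace $\mathcal E(g)+\|g\|_q^2\le27\varepsilon$. So at least $r/2\ge k$ of its eigenvalues are at most $54\varepsilon/r$. Since $\|h_u\|_d^2=2\mathbf E_\mu\langle u,a\rangle^2\ge\|u\|^2/r$, (2.1) gives $\gamma_k\le54\varepsilon$.

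For the lower bound we may assume $\beta_k\le1/64$. One of the $k$ optimal pairs has $\mathrm{vol}_{\rm out}(A)\le1/k$. Lemma 12 turns it into a set $S$ with $\phi_\pi(S)\le24\beta_k$ and $\mu(S)\le\min\{8\beta_k,2/k\}\le1/8$. Applying Lemma 16 to the preimage of $S$ in $\mathbb R^r$, we obtain
$$\beta_k=\Omega\Big(\min\big\{1,\sqrt{\varepsilon\log(1/\mu(S))}\big\}\Big).$$
As $\log(1/\mu(S))=\Omega(\log2k)$, we get $\beta_k=\Omega(\min\{1,\sqrt{\varepsilon\log2k}\})$. Moreover, either $\beta_k\ge\varepsilon^{1/4}$, or $\mu(S)\le\min\{8\varepsilon^{1/4},1/8\}$ and hence $\log(1/\mu(S))=\Omega(\log(2/\varepsilon))$. In both cases $\beta_k=\Omega(\sqrt{\varepsilon\log(2/\varepsilon)})$. The two bounds together prove the claim. ∎

For the second statement we use the following result, where $\Phi_\varepsilon$ is the Gaussian expansion profile defined in Appendix A.

**Lemma 13** (Raghavendra, Steurer & Tulsiani, 2012, Theorem 3.5). *For all $\ell\in\mathbb N$ and $\varepsilon,\theta>0$, it is SSE-hard to distinguish the following cases for a graph $\pi_0$.*

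- Yes: *there are $\ell$ disjoint sets of measure $1/\ell$ and conductance at most $\varepsilon+o(\varepsilon)$.*
- No: *every set $S$ has conductance at least $\Phi_{\varepsilon/2}(\mu(S))-\theta/\mu(S)$.*

**Proof of Theorem 11(2).** Assume that an algorithm solves the task with parameter $4\varepsilon$, and let $\eta\triangleq c\sqrt{4\varepsilon\log(1/(4\varepsilon))}$ with $c\le1$. Take an instance $\pi_0$ of Lemma 13 with $\ell=\lceil1/\varepsilon\rceil$ and $\theta=\varepsilon^2$. Let $\pi\triangleq(\pi_0+\mathrm{diag}(\mu))/2$. This graph is lazy, and all its conductances are half of those in $\pi_0$. The No case says nothing about very small sets, so we collect several outputs of the algorithm.

We start with $Z=\emptyset$, and repeat the following steps while $\mu(Z)\le\varepsilon$.

1. Form $\pi_Z$ by contracting $Z$ to a new vertex $*$, halving all weights, and adding a loop of weight $1/2$ at $*$. This graph is lazy. Subsets of $U\setminus Z$ keep their conductance, and their measure is halved.
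2. Run the algorithm on $\vec G_{\pi_Z}$, and reject unless it returns a pair of flow ratio at most $\eta$ within its time bound.
3. Apply Lemma 12(2) to obtain a set $S$. Since $8\eta<1/2$, it avoids $*$. So $S$ is a non-empty subset of $U\setminus Z$ with $\mu(S)\le16\eta$ and $\phi_\pi(S)\le24\eta$. Add it to $Z$.

We accept if the loop ends without a rejection. There are at most $|U|$ rounds.

In the Yes case the $\ell$ sets partition $U$, and each has $\phi_\pi\le\varepsilon$. In every round, one of them has at most an $\varepsilon$ fraction of its measure in $Z$. Its part outside $Z$ has measure at most $\varepsilon$ and conductance at most $2\varepsilon/(1-\varepsilon)\le3\varepsilon$. By Lemma 12(1), the promise $\beta_1\le4\varepsilon$ holds in every round, and we accept.

Whenever we accept, we have $\varepsilon<\mu(Z)\le\varepsilon+16\eta\le\varepsilon^{1/3}$ and $\phi_\pi(Z)\le24\eta$. In the No case, Lemma 16 would give
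$$\phi_\pi(Z)\ge\tfrac12\big(\Phi_{\varepsilon/2}(\mu(Z))-\varepsilon\big)\ge c_1\sqrt{\varepsilon\log(1/\varepsilon)}$$
for a universal $c_1>0$ and all small $\varepsilon$. This is impossible if $c<c_1/48$, so we reject. ∎

## 6 Proof of Theorem 4

In this section we construct disjoint sets whose union is simple. We begin with a sampling lemma.

**Lemma 14.** *Given $\ell\ge2k$ disjoint non-empty simple sets of conductance at most $\beta$, one can find in randomised polynomial time $k$ vertex-disjoint pairs of flow ratio at most $2\beta+16k/\ell$.*

*Proof.* We may assume $8k/\ell\le1/2$, since otherwise $k$ pairs of the form $(\{v\},\emptyset)$ suffice. Choose $2k$ of the sets uniformly at random, and delete from them every vertex whose twin lies in a chosen set. The union of what remains is simple.

Given that a set is chosen, each of its vertices is deleted with probability at most $(2k-1)/(\ell-1)\le2k/\ell$. So, with probability at least $1/2$, the chosen sets lose on average at most a $4k/\ell$ fraction of their volume. In that case $k$ of them lose at most an $8k/\ell$ fraction each. These have conductance at most $(\beta+8k/\ell)/(1-8k/\ell)\le2\beta+16k/\ell$. ∎

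The first statement of Theorem 4 follows from Theorem 1, Lemma 14 and $\beta_k\le\bar\beta_k$.

**Proof of Theorem 4(2).** We may assume $\varepsilon\le1/400$. Let $\ell\triangleq\lceil2k/\sqrt\varepsilon\rceil$, and compute an $\varepsilon$-regulariser $q$. Diagonalise the form $\mathcal E(h)+\|h\|_q^2$ with respect to $\|h\|_d^2$, and let $W$ be the span of the eigenvectors with eigenvalue at most $400\varepsilon$.

If $\dim W\ge c_0\ell$, then Lemmas 9 and 10 find $\ell$ disjoint simple sets of conductance $O(\sqrt{\varepsilon\log(2\ell/\varepsilon)})=O(\sqrt{\varepsilon\log(2k/\varepsilon)})$. Lemma 14 completes this case.

Otherwise we use subspace enumeration (Kolla, 2011; Arora, Barak & Steurer, 2015). Let $C_1,\dots,C_k$ attain $\bar\beta_k$, and let $\chi_i\triangleq\mathbf 1_{C_i}/\sqrt{\mathrm{vol}(C_i)}$. By (3.1) we have $\mathcal E(\chi_i)+\|\chi_i\|_q^2\le4\varepsilon$, so $\chi_i$ is within $\|\cdot\|_d$-distance $1/10$ of the unit ball of $W$.

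Take a $(1/10)$-net of this ball, of size $2^{O(\ell)}$. It contains a vector $h_i$ with $\|h_i-\chi_i\|_d\le1/5$. The threshold set $S_i\triangleq\{x:h_i(x)>1/(2\sqrt{\mathrm{vol}(C_i)})\}$ then satisfies
$$\mathrm{vol}(S_i\triangle C_i)\le4\,\mathrm{vol}(C_i)\,\|h_i-\chi_i\|_d^2\le\mathrm{vol}(C_i)/5.$$

We try all $(2^{O(\ell)}N)^k$ tuples $(S_1,\dots,S_k)$ of non-empty threshold sets of net points. For each tuple we solve the following linear program in $z_1,\dots,z_k:V_H\to\mathbb R_{\ge0}$, where the variables of deleted copies are zero:
$$\sum_i\big(z_i(v_1)+z_i(v_2)\big)\le1\quad\text{for all }v\in V,$$
$$\sum_{x\in S_i}d(x)z_i(x)\ge\tfrac34\mathrm{vol}(S_i),\qquad\sum_{\{x,y\}\in E_H}w(x,y)|z_i(x)-z_i(y)|\le2\varepsilon\,\mathrm{vol}(S_i)\quad\text{for all }i.$$
For the tuple described above, $z_i=\mathbf 1_{C_i}$ is feasible.

Given any feasible solution for any tuple, consider the sets $\{z_i>t\}$ for $t\in(1/2,1)$. Their volumes integrate to at least $\mathrm{vol}(S_i)/4$, and their boundaries integrate to at most $2\varepsilon\,\mathrm{vol}(S_i)$. So for each $i$, one of them has conductance at most $8\varepsilon$. By the first constraint, these $k$ sets are disjoint and their union is simple. ∎

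**Proof of Theorem 4(3).** Let $J$ be an undirected graph without loops or isolated vertices. Let $\vec G$ have a vertex $(a,b)$ for each ordered pair of adjacent vertices of $J$, and an edge from each $(a,b)$ to each $(b,c)$. The components of $H$ are the complete bipartite graphs on the sets
$$K_b\triangleq\{(a,b)_1:a\sim b\}\cup\{(b,c)_2:c\sim b\},\qquad b\in V_J.$$
The twin of $(a,b)_1\in K_b$ lies in $K_a$. Hence $\bigcup_{b\in I}K_b$ is simple if and only if $I$ is independent in $J$. The sets of conductance zero are exactly the unions of components. So $\bar\beta_k=0$ if and only if $J$ has an independent set of size $k$. ∎

## A Useful Inequalities

For $\delta\in(0,1)$, let $t(\delta)$ be the value that a standard normal variable $\xi$ exceeds with probability $\delta$. If $\delta\le1/8$, then $t=t(\delta)\ge1$, and the standard tail bounds give
$$\frac{e^{-t^2/2}}{2\sqrt{2\pi}\,t}\le\delta\le e^{-t^2/2}.\tag{A.1}$$
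In particular, $t=\Theta(\sqrt{\log(1/\delta)})$. The Gaussian expansion profile is
$$\Phi_\varepsilon(\delta)\triangleq\mathbf P[\xi'\le t(\delta)\mid\xi>t(\delta)],$$
where $\xi'$ is a $(1-\varepsilon)$-correlated copy of $\xi$. The next two estimates are standard, and we include short proofs.

**Lemma 15.** *Let $\delta\le1/8$ and $t=t(\delta)$, let $u,u'$ be unit vectors, and let $z$ be a standard Gaussian vector. The probability that exactly one of $\langle z,u\rangle$ and $\langle z,u'\rangle$ exceeds $t$ is at most $3t\delta\|u-u'\|$.*

*Proof.* Project $z$ onto a plane containing $u$ and $u'$. The projection has length greater than $t$ with probability $e^{-t^2/2}$. In that case the unit vectors $e$ of the plane with $\langle z,e\rangle>t$ form an arc, and each endpoint of this arc is uniformly distributed. The event requires an endpoint to lie on the short arc between $u$ and $u'$, which has length $\theta\le\frac\pi2\|u-u'\|$. Its probability is therefore at most $e^{-t^2/2}\theta/\pi$, and (A.1) gives the claim. ∎

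**Lemma 16.** *Let $\varepsilon\in(0,1]$, and let $X,X'$ be $(1-\varepsilon)$-correlated standard Gaussian vectors. Every set $S$ of Gaussian measure $\delta\in(0,1/8]$ satisfies*
$$\mathbf P[X'\notin S\mid X\in S]\ge\Phi_\varepsilon(\delta)=\Omega\Big(\min\big\{1,\sqrt{\varepsilon\log(1/\delta)}\big\}\Big).$$

*Proof.* The inequality is the theorem of Borell (1985). For the estimate, write $\xi'=(1-\varepsilon)\xi+\sqrt{2\varepsilon-\varepsilon^2}\,\xi''$ with $\xi''$ an independent standard normal variable. Let $t=t(\delta)$ and $s\triangleq\min\{\sqrt\varepsilon,1/t\}$. Then
$$\mathbf P[\xi\le t+s\mid\xi>t]\ge1-e^{-ts}\ge ts/2.$$
If $t<\xi\le t+s$ and $\xi''\le-1$, then $\xi'\le t$. Hence $\Phi_\varepsilon(\delta)\ge ts/16=\min\{t\sqrt\varepsilon,1\}/16$. ∎

**Lemma 17** (Matrix Multiplicative Weights; Arora & Kale, 2016). *Let $P_1,\dots,P_T$ be symmetric $N\times N$ matrices of norm at most $1$, and let $\eta\in(0,1]$. Let $X_t$ be $\exp(-\eta\sum_{s<t}P_s)$ divided by its trace. Then*
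$$\lambda_{\min}\Big(\sum_{t=1}^TP_t\Big)\ge\sum_{t=1}^T\mathrm{tr}(X_tP_t)-\eta T-\frac{\log N}\eta.$$
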